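# Optimal complexity of deterministic methods for strongly pseudomonotone variational inequalities in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many operator evaluations a deterministic method needs to solve an $L$-Lipschitz, $\kappa$-strongly pseudomonotone variational inequality in $\mathbb R^d$. For $d\ge2$, $Q=L/\kappa\ge6$ and $\varepsilon\le1/2$, reducing a known bound on the distance to the solution by the factor $\varepsilon$ takes order $m\log(Q/(m\varepsilon))$ evaluations, where $m=\min\{d,Q\}$. The lower bound already holds for strongly monotone equations, and the upper bound uses Tseng's single projection step. For Lipschitz monotone problems, the deterministic complexity of reaching relative residual $\varepsilon\le 1/2$ has order $d\log(1+1/(d\varepsilon))$. For Euclidean contractions with factor $q\to1$, Picard iteration has asymptotically the best $R$-linear exponent among deterministic methods if and only if $d(1-q)\to\infty$. For large $m$ and $\varepsilon\le Q^{-5}$, randomization can improve the first bound by at most a factor of order $\log m$.

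*2020 Mathematics Subject Classification.* 65K15, 65Y20, 47H05, 47H09, 47J25.

*Keywords.* Variational inequality, Tseng's extragradient method, $R$-linear rate, oracle complexity, contraction.

## 1. Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $F:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. We study the *variational inequality problem* **(VI)**:

$$\text{find } x^*\in C \text{ with } \langle Fx^*,y-x^*\rangle\ge0 \text{ for all } y\in C.$$

Korpelevich's extragradient method [9] solves monotone problems with two projections per iteration, and Tseng's method [20] needs only one. Thong, Ngan and An [19] equip Tseng's method with inertia and a self-adaptive step size. They obtain $R$-linear convergence when $F$ is $\kappa$-strongly pseudomonotone. By their estimate [19, (27)], one Tseng step of size $1/(2L)$ multiplies the squared error by at most $1-1/(2Q)$ when $Q=L/\kappa\ge 2$. Since inertia and adaptivity are meant to speed up convergence, it is natural to ask how fast any method can be.

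The answer is known when the dimension exceeds a multiple of the number of evaluations [14, 17]; see also [6]. Those lower bounds spend a new dimension on each evaluation, so they say nothing about the $R$-linear rate in a fixed space. Indeed, an affine operator is identified by $d+1$ evaluations, and strongly monotone equations with Lipschitz Jacobian can be solved at a global superlinear rate [7]. Even without smoothness, cutting planes find the fixed point of a contraction with factor $q$ in $O(d\log(1/((1-q)\varepsilon)))$ evaluations [5].

The closest work is that of Obozov and Gasnikov [16], who determine the complexity of smooth convex minimization in all dimensions, including for randomized methods. Applied to gradients, their result gives a lower bound of order $\min\{d,\sqrt Q\}\log(1/\varepsilon)$ for **(VI)** at high accuracy. When $d$ is comparable to $Q$, this leaves the cost of halving the error anywhere between $\sqrt Q$ and $Q$. The preprint [21] proves bounds of order $d\log(1/\varepsilon)/\log d$ for fixed points in $\ell_p$, when $\varepsilon$ is polynomially small in $d$ and the contraction factor is very close to one.

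In this work we close the gap for deterministic methods. We prove the following results, in which $\varepsilon\le1/2$.

- For $d\ge2$ and $Q\ge6$, strongly pseudomonotone problems have complexity of order $m\log(Q/(m\varepsilon))$, where $m=\min\{d,Q\}$ (Theorem 5.1). Thus, once $d\ge Q$, no deterministic use of inertia, step sizes or memory improves Tseng's worst-case bound by more than a constant factor.
- Monotone problems have residual complexity of order $d\log(1+1/(d\varepsilon))$ (Theorem 5.3).
- As $q\to1$, the rate $q$ of Picard iteration is optimal, including the constant in the exponent, exactly when $d(1-q)\to\infty$ (Theorem 5.4).

Theorem 5.5 extends the first lower bound to randomized methods for large $m$ and high accuracy, with the loss of a factor $\log m$.

The main tool is an adversary that can answer infinitely many queries in a fixed space. It gives each answer a small safety margin, which later allows it to reuse the dimensions spent on that answer.

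The paper is organized as follows. Sect. 2 contains definitions and auxiliary lemmas. Sect. 3 constructs the adversary, and Sect. 4 analyzes two algorithms. Sect. 5 derives the complexity theorems, and Sect. 6 concludes.

## 2. Preliminaries

Norms are Euclidean and logarithms are natural. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants. We write $P_C$ for the metric projection and $N_C$ for the normal cone. The operator $F$ is *$\kappa$-strongly pseudomonotone on $C$* if

$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\kappa\|y-x\|^2\qquad\forall x,y\in C.$$

For $q\in(0,1]$ we always write $k=1-q^2$. A set of pairs $(x_s,y_s)$ is *$q$-Lipschitz* if $\|y_s-y_t\|\le q\|x_s-x_t\|$ for all $s,t$. By Kirszbraun's theorem [8], such a set lies on the graph of a $q$-Lipschitz map defined on the whole space.

**Lemma 2.1.**

(a) ([11]) *For a probability measure with log-concave density, each half-space whose boundary contains the centroid has measure between $1/e$ and $1-1/e$.*

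(b) ([18]) *If $(X_1,\dots,X_N)$ is a centered Gaussian vector, then $\Pr(|X_i|\le a_i\ \forall i)\ge\prod_i\Pr(|X_i|\le a_i)$.*

**Lemma 2.2.** *Let $\mu$ be a probability measure with density $\exp(-V)$, where $V-\|\cdot\|^2/(2\sigma^2)$ is convex and may take the value $+\infty$. Let $u$ be its centroid and $v$ a unit vector. Then*

$$\mu\{x:\langle v,x-u\rangle\ge t\sigma\}\le 2t^{-1}\exp(-t^2/2)\qquad\forall t\ge2.$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $f=\langle v,\cdot-u\rangle/\sigma$. We may assume that $\mu\{f\ge t\}=1-\Phi(a)$ with $a$ finite.

The Gaussian isoperimetric inequality holds for $\mu$ [2]: the $s\sigma$-neighborhood of a set of measure $\Phi(b)$ has measure at least $\Phi(b+s)$. Hence $\mu\{f<t-s\}\le\Phi(a-s)$ for $s>0$, and

$$t\le\int(t-f)_+\,d\mu\le\int_0^\infty\Phi(a-s)\,ds=a\Phi(a)+\varphi(a).$$

The right-hand side increases with $a$ and is less than $t$ at $a=t-1/t$. So $a>t-1/t$, and the bound $1-\Phi(a)\le\varphi(a)/a$ gives the claim. □

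The next lemma adds side constraints to Kirszbraun's one-point extension. Its proof adapts the classical convexity argument; compare [13].

**Lemma 2.3.** *Let $\Gamma$ be a finite $q$-Lipschitz set. Let $\mathcal W$ be a nonempty compact convex set of triples $(a,b,c)$, with $a,b$ vectors and $c\ge q^2\|a\|^2-\|b\|^2$. Suppose that every $(x,y)\in\Gamma$ satisfies*

$$q^2\|x\|^2-\|y\|^2-2q^2\langle x,a\rangle+2\langle y,b\rangle+c\ge0\qquad\forall(a,b,c)\in\mathcal W.\tag{1}$$

*Then for every $x$ there is $y$ such that $(x,y)$ satisfies (1) and $\Gamma\cup\{(x,y)\}$ is $q$-Lipschitz.*

*Proof.* For triples $w=(a,b,c)$ and $w'=(a',b',c')$, define the symmetric bi-affine form

$$[w,w']=c+c'-2q^2\langle a,a'\rangle+2\langle b,b'\rangle.$$

Identify a pair $(x,y)$ with the triple $(x,y,q^2\|x\|^2-\|y\|^2)$. Both the Lipschitz inequalities and (1) then read $[w,w']\ge0$.

Let $\mathcal K=\operatorname{conv}(\Gamma\cup\mathcal W)$. For $w_1\in\operatorname{conv}\Gamma$ and $w_2\in\mathcal W$, the numbers $[w_1,w_1]$, $[w_1,w_2]$ and $[w_2,w_2]$ are nonnegative. Hence $[w,w]\ge0$ on $\mathcal K$, and there

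$$\Theta(w):=c+\|b\|^2-2q^2\langle x,a\rangle+q^2\|x\|^2=\tfrac12[w,w]+q^2\|x-a\|^2\ge0.$$

Let $w_0=(a_0,b_0,c_0)$ minimize $\Theta$ on $\mathcal K$, and put $y=b_0$. First-order optimality gives

$$[(x,y),w]=\Theta(w)-\|b-b_0\|^2\ge\Theta(w_0)\ge0\qquad\forall w\in\mathcal K.\qquad□$$

**Lemma 2.4.** *Let the pairs $(x_s,y_s)$ be $q$-Lipschitz and satisfy $q^2\|x_s-z\|^2-\|y_s-z\|^2\ge kR^2$. Let $t_s$ and $h$ belong to a second Euclidean space, with $\|h\|=R$. Then some $q$-Lipschitz map of the product space fixes $(z,h)$ and sends each $(x_s,t_s)$ to $(y_s,q^2t_s)$.*

*Proof.* We have $q^2\|t-h\|^2-\|q^2t-h\|^2=q^2k\|t\|^2-kR^2\ge-kR^2$. Now apply Kirszbraun's theorem. □

**Definition 2.5.** A *deterministic method* chooses each evaluation point, or *query*, and its output as arbitrary functions of the previous answers. It knows $C$, the constants of the problem class, and a ball containing a solution. By translation and scaling we take this to be the unit ball. Only evaluations of the operator are counted.

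**Definition 2.6.** A sequence $\{x_n\}$ converges to $x^*$ *$R$-linearly with rate $\rho\in(0,1)$* if $\rho^{-n}\|x_n-x^*\|$ is bounded.

## 3. Lower bounds

We use the following conditions.

**Condition 3.1.** *The numbers $q\in(0,1]$, $\eta\in(0,1/4]$ and $\gamma\in(0,1/2]$ satisfy $\lambda^2k\le\gamma$, where $\lambda=1+2\eta$.*

**Condition 3.2.** *The dimension satisfies $d\gamma\ge110+4\log(1/\eta)$.*

**Theorem 3.3.** *Assume Conditions 3.1 and 3.2, and fix a deterministic method that evaluates a map $T:\mathbb R^d\to\mathbb R^d$.*

(a) *There is a $q$-Lipschitz map $T$, with a fixed point in the unit ball, on which the queries $u_1,u_2,\dots$ satisfy*

$$\|u_n-Tu_n\|\ge\frac{\eta\gamma}{5}(1-\gamma)^{n/2}\qquad\forall n\ge1.$$

(b) *If $q<1$, then for every $N$ there are two $q$-Lipschitz maps that give the same answers to the first $N$ queries and whose fixed points lie in the unit ball at distance $2R$ from each other, where*

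$$R^2=\frac12\min\Big\{1,\frac{\gamma}{\lambda^2k}(1-\gamma)^N\Big\}.$$

*Proof.* We write $u_n=(x_n,t_n)\in\mathbb R^{d-1}\times\mathbb R$ and answer $(y_n,q^2t_n)$. Steps 1–5 construct $y_n$ and take place in $\mathbb R^{d-1}$.

**Step 1.** *The invariants.* Put

$$r_n^2=\frac{\gamma}{2\lambda^2}(1-\gamma)^n,\qquad W=\lceil2\gamma^{-1}\log(6/\eta)\rceil.$$

We maintain a center $z_n$, starting from $z_0=0$. At time $n$, write $z=z_n$ and $r=r_n$, and attach to a pair $(x,y)$ the quantities

$$E=q^2\|x-z\|^2-\|y-z\|^2-r^2,\qquad g=(y-z)-q^2(x-z),$$

$$\nu=\big(4r^2+\|g\|^2+\gamma\|x-z\|^2\big)^{1/2},\qquad\omega=r\nu/E.$$

A subscript $s$ refers to the pair $(x_s,y_s)$. The number $E_s$ is the margin by which this pair allows $z$ to be a fixed point. The ratio $\omega_s$ measures how sensitive that margin is to a move of length $r$.

An index $s\le n$ is *young* if $n-s<W$, and *old* otherwise. We prove by induction on $n$ that the following can be maintained.

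- (I1) The pairs $(x_s,y_s)$, $s\le n$, are $q$-Lipschitz.
- (I2) $E_s\ge\eta r\nu_s$ for all $s\le n$.
- (I3) $\omega_s\le\eta^{-1}(1-\gamma)^{(n-s)/2}$ for young $s$, and $\Psi:=\sum_{s\text{ old}}\omega_s\le5/\gamma$.
- (I4) $\|z_n\|^2=\lambda^2\sum_{j<n}r_j^2\le1/2$.

These are trivial for $n=0$. Assume them at time $n$, and let $x_{n+1}$ be given. A superscript $+$ denotes values at time $n+1$.

**Step 2.** *The effect of moving the center.* We will take $z^+=z+\lambda re$ for a unit vector $e$. Define the following linear functionals of $e$:

$$\xi_s=\frac{2\lambda r\langle e,g_s\rangle}{E_s},\qquad\zeta_s=-\frac{\lambda r\langle e,kg_s+\gamma(x_s-z)\rangle}{\nu_s^2},\qquad\chi_s=\frac{6r\langle e,x_s-z\rangle}{E_s}.$$

Since $g_s^+=g_s-k\lambda re$, expanding the squares gives

$$E_s^+=E_s(1+\xi_s)+(\gamma-\lambda^2k)r^2,$$

$$(\nu_s^+)^2=\nu_s^2(1+2\zeta_s)+\big(\lambda^2(k^2+\gamma)-4\gamma\big)r^2.$$

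Condition 3.1 implies $\lambda\le3/2$ and $\lambda^2(k^2+\gamma)\le4\gamma$. Using $\nu_s\ge2r$ and the Cauchy–Schwarz inequality, we obtain, for every unit vector $e$,

$$|\xi_s|\le3\omega_s,\qquad|\zeta_s|\le\sqrt\gamma,\qquad|\chi_s|\le6\omega_s/\sqrt\gamma,\tag{2}$$

$$E_s^+\ge E_s(1+\xi_s),\qquad\nu_s^+\le\nu_s(1+\zeta_s).\tag{3}$$

**Step 3.** *The choice of $e$.* Call $s$ *frozen* if it is young or if $\omega_s>1/6$, and *free* otherwise. By (I3), at most $W+30/\gamma$ indices are frozen. Consider the quadratic form

$$\mathcal Q(e)=\sum_{s\text{ free}}(\xi_s^2+\gamma\chi_s^2).$$

By (2), its trace is at most $45\sum_{s\text{ free}}\omega_s^2\le45\Psi/6<38/\gamma$. So fewer than $38/\gamma$ of its eigenvalues exceed $1$.

Let $\mathcal E$ be the subspace of vectors $e$ that satisfy $\sum_{s\text{ free}}\omega_s(\zeta_s-\xi_s)=0$ and are orthogonal to

- $z$ and $x_{n+1}-z$;
- $x_s-z$ and $y_s-z$ for each frozen $s$;
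- the eigenvectors of $\mathcal Q$ with eigenvalue greater than $1$.

Then $\mathcal Q(e)\le\|e\|^2$ on $\mathcal E$, and Condition 3.2 gives

$$\dim\mathcal E\ge d-4-2W-98/\gamma\ge1/\gamma.$$

We claim that the polyhedron $\{e\in\mathcal E:|\chi_s|\le1\text{ for all free }s\}$ contains a unit vector. Since it is convex and contains $0$, it is enough to find a point of norm at least $1$. If the polyhedron is unbounded, this is clear. Otherwise it has a vertex $e$, at which at least $\dim\mathcal E$ constraints are active, and then

$$\|e\|^2\ge\mathcal Q(e)\ge\gamma\dim\mathcal E\ge1.$$

Fix a unit vector $e$ in the polyhedron. It satisfies $\sum_{s\text{ free}}\xi_s^2\le1$. Since $e\perp z$, (I4) persists.

**Step 4.** *The earlier pairs keep their invariants.* If $s$ is frozen, then $\xi_s=\zeta_s=\chi_s=0$. By (3),

$$E_s^+\ge\eta r^+\nu_s^+,\qquad\omega_s^+\le\sqrt{1-\gamma}\,\omega_s.\tag{4}$$

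If $s$ is free, then $|\xi_s|\le1/2$ and $|\chi_s|\le1$, so

$$E_s^+\ge\frac{E_s}2,\qquad\eta r^+\nu_s^+\le\frac{r\nu_s}2\le\frac{E_s}{12},\qquad2r|\langle e,x_s-z\rangle|\le\frac{E_s}3.\tag{5}$$

Thus (I2) persists for all $s\le n$. For free $s$ we also have

$$\frac{1+\zeta_s}{1+\xi_s}=1+\zeta_s-\xi_s+\frac{\xi_s(\xi_s-\zeta_s)}{1+\xi_s}\le1+\zeta_s-\xi_s+6\xi_s^2+\frac\gamma4.$$

Multiply by $\omega_s\le1/6$ and sum over the free indices. The linear terms cancel because $e\in\mathcal E$. Together with (3) and (4), this bounds the sum of $\omega_s^+$ over the indices that were old at time $n$ by

$$\sqrt{1-\gamma}\,\big((1+\gamma/4)\Psi+1\big)\le(1-\gamma/4)\Psi+1\le5/\gamma-1/4.$$

At most one further index becomes old, and it has $\omega_s^+\le\eta^{-1}(1-\gamma)^{W/2}\le1/6$. Hence $\Psi^+\le5/\gamma$. The bound for indices that remain young follows from (4).

**Step 5.** *The new answer.* By (4) and (5), every earlier pair $(x,y)$ satisfies

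$$E^++2q^2r\langle e,x-z\rangle\ge\eta r^+\nu^+.\tag{6}$$

We show that (6) has the form (1). For this step, move the origin to $z^+$. Then $\langle e,x-z\rangle=\langle e,x\rangle+\lambda r$, and

$$\nu^+=\max\big\{2tr^++\langle v,y-q^2x\rangle+\sqrt\gamma\langle w,x\rangle:\ t^2+\|v\|^2+\|w\|^2\le1\big\}.$$

So (6) is (1) for the compact convex set $\mathcal W$ of triples

$$a=-re-\frac{\eta r^+}{2q^2}(q^2v-\sqrt\gamma\,w),\qquad b=-\frac{\eta r^+}2v,\qquad c=2q^2\lambda r^2-(1+2\eta t)(r^+)^2.$$

Since $k\le\gamma\le1/2$, we have $r^+\le qr$ and $q^4+\gamma\le2q^2$. Therefore

$$\|a\|^2\le(1+\eta/\sqrt2)^2r^2\le(1+2\eta)r^2,\qquad c\ge q^2(1+2\eta)r^2\ge q^2\|a\|^2.$$

Lemma 2.3 provides $y_{n+1}$ such that (I1) persists and $(x_{n+1},y_{n+1})$ satisfies (6). Since $\langle e,x_{n+1}-z\rangle=0$, this gives (I2) and (I3) for the new pair. The induction is complete.

**Step 6.** *Conclusion.* At time $n$, (I2) gives

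$$\eta r_n\sqrt\gamma\,\|x_n-z_n\|<E_n\le\|x_n-z_n\|^2-\|y_n-z_n\|^2\le2\|x_n-y_n\|\,\|x_n-z_n\|.$$

Hence $\|x_n-y_n\|\ge\eta\sqrt\gamma\,r_n/2\ge(\eta\gamma/5)(1-\gamma)^{n/2}$.

Since $\sum r_n<\infty$, the centers converge to a point $z_\infty$ of the unit ball. By (I2), $\|y_s-z_\infty\|\le q\|x_s-z_\infty\|$ for all $s$. Lemma 2.4 with $R=0$ now proves (a).

For (b), note that $kR^2\le r_N^2$ and $\|z_N\|^2+R^2\le1$. By (I2), Lemma 2.4 applies with $z=z_N$ and $h=\pm R$. □

**Remark 3.4.** Choosing a direction orthogonal to the queries is the classical resisting oracle [14, 15]. Freezing endangered constraints and avoiding large eigenvalues are ideas from discrepancy theory [10, 12]. The vertex count in Step 3 follows [3]. The new ingredient is the margin (I2), which can be passed to every new answer and which lets a constraint be released later.

When $d$ or $Q$ is small, a standard bisection argument suffices.

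**Lemma 3.5.** *For each deterministic method on $\mathbb R$ and each $N$, there is a $\frac12$-Lipschitz map with fixed point $z\in[-\frac13,\frac13]$ such that the first $N$ queries are at distance at least $4^{-N}$ from $z$.*

*Proof.* Start with $z_0=0$ and $T_0=0$, and put $I_n=(z_n-4^{-n},z_n+4^{-n})$. Given the next query $x$, choose $z_{n+1}=z_n\pm4^{-n-1}$ so that $x\notin I_{n+1}$. Let $T_{n+1}$ equal $z_{n+1}$ on the middle half of $I_n$, equal $T_n$ outside $I_n$, and be affine in between. The new slopes are $\pm\frac12$. Answer $T_{n+1}(x)$. Later changes occur only inside $I_{n+1}$, so $T_N$ has the required property. □

## 4. Convergence rate of two centroid algorithms

Our upper bounds use only the following property of a map $T:\mathbb R^d\to\mathbb R^d$.

**Condition 4.1.** *There are $x^*$ and $q\in(0,1)$ such that $\|Tu-x^*\|\le q\|u-x^*\|$ for all $u$.*

Tseng's step has this property; compare [19, (27)].

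**Lemma 4.2.** *Let $F$ be $L$-Lipschitz and $\kappa$-strongly pseudomonotone on $C$, with $Q\ge2$, and let $x^*$ solve* **(VI)***. Put $\tau=1/(2L)$ and*

$$y=P_C(u-\tau Fu),\qquad Tu=y-\tau(Fy-Fu).$$

*Then Condition 4.1 holds with $k=1/(2Q)$.*

*Proof.* Expanding the square gives

$$\begin{aligned}\|Tu-x^*\|^2={}&\|u-x^*\|^2-\|u-y\|^2+\tau^2\|Fu-Fy\|^2\\&-2\langle u-\tau Fu-y,y-x^*\rangle-2\tau\langle Fy,y-x^*\rangle.\end{aligned}$$

The first inner product is nonnegative by the projection inequality. The second is at least $\kappa\|y-x^*\|^2$. So the squared distance decreases by at least

$$\tfrac34\|u-y\|^2+Q^{-1}\|y-x^*\|^2\ge\|u-x^*\|^2/(2Q).\qquad□$$

Given queries $u_1,u_2,\dots$, put $w_s=Tu_s-u_s$ and

$$\Delta_s(x)=q^2\|u_s-x\|^2-\|Tu_s-x\|^2=2\langle w_s,x-u_s\rangle-\|w_s\|^2-k\|x-u_s\|^2.$$

Let $\psi_n=\min_{s\le n}\Delta_s$. Under Condition 4.1,

$$\psi_n(x^*)\ge0,\qquad\psi_n+k\|\cdot\|^2\text{ is concave}.\tag{7}$$

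If $w_s=0$, then $u_s=x^*$ and the algorithms below stop. Otherwise put $e_s=w_s/\|w_s\|$. The arithmetic–geometric mean inequality gives

$$\Delta_s(x)>0\ \Longrightarrow\ \langle e_s,x-u_s\rangle\ge\sqrt{\Delta_s(x)}.\tag{8}$$

The first algorithm is a Gaussian version of the center of gravity method [15]. A comparable bound for cuts with a margin appears in [16]. We include a short proof.

**Algorithm 4.3.** *Let $\mu$ be the Gaussian measure $N(0,I/d)$, and put $\Pi_0=\mathbb R^d$. For $n=1,\dots,N$, let $u_n$ be the centroid of $\mu$ restricted to $\Pi_{n-1}$, evaluate $Tu_n$, and set*

$$\Pi_n=\{x\in\Pi_{n-1}:\langle e_n,x-u_n\rangle\ge0\}.$$

*Return the maximizer $a$ of $\psi_N$ over the unit ball.*

**Theorem 4.4.** *Assume Condition 4.1 with $\|x^*\|\le1$ and $kd\le1$, and let $\varepsilon\in(0,1]$. If $N\ge3d\log\big(4/(\varepsilon\sqrt{kd})\big)$, then Algorithm 4.3 returns a point with $\|a-x^*\|\le\varepsilon$.*

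*Proof.* Suppose that $\|a-x^*\|>\varepsilon$. By (7), $\psi_N(a)\ge k\|a-x^*\|^2>k\varepsilon^2$. Put $\sigma=\varepsilon\sqrt k/2$, so that $\sigma^2\le1/d$. By (8), $\Pi_N$ contains $a+S$, where

$$S=\{h:|\langle e_s,h\rangle|\le2\sigma\ \ \forall s\le N\}.$$

Since $S$ is symmetric, $\mu(a+S)\ge e^{-d\|a\|^2/2}\mu(S)$. The density of $\mu$ is at least $(\sigma\sqrt d)^d$ times that of $N(0,\sigma^2I)$. The two parts of Lemma 2.1 therefore give

$$(1-1/e)^N\ge\mu(\Pi_N)\ge e^{-d/2}(\sigma\sqrt d)^d\,0.95^N.$$

Thus $(3/2)^N\le\big(4/(\varepsilon\sqrt{kd})\big)^d$, which contradicts the choice of $N$. □

The second algorithm improves on the rate $q$ whenever $kd$ stays bounded and $q$ is close to $1$.

**Algorithm 4.5.** *Let $p>0$ and let $u_1$ be arbitrary. After evaluating $Tu_n$, let $P_n=\max\psi_n=\psi_n(a_n)$. If $P_n=0$, stop at $a_n$. Otherwise let $u_{n+1}$ be the centroid of the probability measure with density proportional to $(\psi_n)_+^p$.*

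**Theorem 4.6.** *Let $\theta>0$ and $M=e^{6\theta+18}$. Assume Condition 4.1 with $kd\le\theta$ and $k\le1/M$. Then Algorithm 4.5 with $p=M/k$ either stops at $x^*$ or converges to $x^*$ $R$-linearly with rate $q^{1+1/M}$.*

*Proof.* By (7), the convex set $\{\psi_n\ge0\}$ contains $x^*$ and lies within distance $\sqrt{P_n/k}$ of $a_n$. So $P_n=0$ implies $a_n=x^*$, and otherwise

$$\|u_{n+1}-x^*\|\le2\sqrt{P_n/k}.\tag{9}$$

Put $Z_n=\int(\psi_n)_+^p\,dx$. We claim that

$$Z_{n+1}\le e^{-M-\theta-4}Z_n.\tag{10}$$

Write $\psi,P,a$ for $\psi_n,P_n,a_n$. Let $s=2d+4M$ and $A=\{\Delta_{n+1}>Pe^{-s/p}\}$. Outside $A$, concavity gives

$$\psi_{n+1}(x)_+^p\le e^{-s/2}\big(P\psi(x)_+\big)^{p/2}\le e^{-s/2}\,\psi\big((a+x)/2\big)_+^p.$$

So the complement of $A$ contributes at most $2^de^{-s/2}Z_n\le e^{-2M}Z_n$ to $Z_{n+1}$.

The function $t\mapsto-\log t+t/P$ is convex and nonincreasing on $(0,P]$. Together with (7), this shows that $-p\log\psi-(M/P)\|\cdot\|^2$ is convex. Hence Lemma 2.2 applies to the density $\psi_+^p/Z_n$ with $\sigma^2=P/(2M)$.

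By (8), the set $A$ lies in the half-space $\langle e_{n+1},x-u_{n+1}\rangle\ge t\sigma$, where

$$t^2/2=Me^{-s/p}\ge M-sk\ge M-2\theta-4\ge M/2.$$

So $A$ contributes at most $2M^{-1/2}e^{-M+2\theta+4}Z_n=2e^{-M-\theta-5}Z_n$. Adding the two contributions proves (10).

The points $u_n$, $Tu_n$ and $a_n$ remain bounded. Hence the functions $\psi_n$ have a common Lipschitz constant $\Lambda\ge P_1$ on the unit balls about the points $a_n$. It follows that $\psi_n\ge P_n/2$ on a ball of radius $P_n/(2\Lambda)$. Thus $Z_n\ge cP_n^{p+d}$, with $c>0$ independent of $n$.

By (9) and (10), the sequence converges with a rate $\rho$ that satisfies

$$2\log\frac1\rho=\frac{M+\theta+4}{p+d}\ge k\Big(1+\frac4{M+\theta}\Big)\ge k\Big(1+\frac1M\Big)^2.$$

Finally, $2\log(1/q)\le k(1+k)\le k(1+1/M)$. Therefore $\rho\le q^{1+1/M}$. □

## 5. Optimal complexity

Consider all problems **(VI)** in $\mathbb R^d$ for which $F$ is $L$-Lipschitz and $(L/Q)$-strongly pseudomonotone on $C$, and the solution lies in the unit ball. Let $N(d,Q,\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee an output within distance $\varepsilon$ of the solution.

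**Theorem 5.1.** *Let $d\ge2$, $Q\ge6$, $0<\varepsilon\le1/2$ and $m=\min\{d,Q\}$. Then*

$$N(d,Q,\varepsilon)\asymp m\log\frac{Q}{m\varepsilon}.$$

*The lower bound already holds for $C=\mathbb R^d$ and the strongly monotone operators*

$$F=\frac{L}{1+q}(I-T),\qquad T\text{ is }q\text{-Lipschitz},\qquad q=\frac{Q-1}{Q+1}.\tag{11}$$

*Moreover, if $m\ge232$, then for each deterministic method there is a single operator (11) on which its queries satisfy*

$$\|u_n-x^*\|\ge\frac2m\,e^{-116n/m}\qquad\forall n\ge1.\tag{12}$$

*Proof.* For the upper bound, take $T$ from Lemma 4.2. Each evaluation of $T$ costs one projection and two evaluations of $F$. If $d\ge Q$, iterating $T$ takes $O(Q\log(1/\varepsilon))$ steps. If $d<Q$, Theorem 4.4 gives $O(d\log(Q/(d\varepsilon)))$ steps.

For the lower bound, note that the operators (11) are $L$-Lipschitz and $(L/Q)$-strongly monotone. Evaluating $F$ is equivalent to evaluating $T$. Here $k\le\min\{4/Q,1/2\}$.

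**Case I:** $m\ge232$. Conditions 3.1 and 3.2 hold with $\eta=1/4$ and $\gamma=116/m$, and $\gamma/(\lambda^2k)\ge Q/m$. A method that succeeds on both maps of Theorem 3.3(b) must have $R\le\varepsilon$. Since $1-\gamma\ge e^{-2\gamma}$, this forces

$$(Q/m)e^{-2\gamma N}\le2\varepsilon^2\le\varepsilon.$$

Hence $N\ge(m/232)\log(Q/(m\varepsilon))$. Theorem 3.3(a) and the inequality $\|u-Tu\|\le2\|u-x^*\|$ give (12).

**Case II:** $m<232$. Answer in the first coordinate by Lemma 3.5, and multiply the other coordinates by $q^2$. The first coordinates satisfy $q^2|x_s-z|^2-|y_s-z|^2\ge16^{-N}/4$. By Lemma 2.4, the answers are consistent with two fixed points in the unit ball at distance $2R$, where

$$R^2=\min\{1/2,\ 16^{-N}/(4k)\}.$$

Success forces $16^N\ge Q/(8\varepsilon)\ge(Q/\varepsilon)^{1/7}$, because $Q/\varepsilon\ge12$. Since $m$ is bounded, this is the claimed lower bound. □

**Remark 5.2.** Theorem 5.1 adds the following to Theorem 4.1 of [19] and to the bounds in [14, 16, 17].

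- For $d\ge Q$, the cost $O(Q\log(1/\varepsilon))$ of Tseng's method is optimal at every accuracy. The dimension need not grow as $\varepsilon\to0$.
- By (12), for $m\ge232$ no deterministic method has superlinearly convergent queries on the whole class.
- For $d<Q$, an optimal single projection method is obtained by replacing the inertial point of [19] with a centroid.

We next drop strong pseudomonotonicity and assume monotonicity. Let $N_0(d,\varepsilon)$ be the deterministic complexity of finding $y\in C$ with

$$\operatorname{res}(y):=\operatorname{dist}(0,Fy+N_C(y))\le\varepsilon L,$$

where $F$ is monotone and $L$-Lipschitz and some solution lies in the unit ball.

**Theorem 5.3.** *For $d\ge1$ and $0<\varepsilon\le1/2$,*

$$N_0(d,\varepsilon)\asymp d\log\Big(1+\frac1{d\varepsilon}\Big).$$

*The lower bound already holds for $C=\mathbb R^d$ and $F=\frac L2(I-T)$ with $T$ nonexpansive.*

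*Proof.* Let $L=1$ and $m=\min\{d,1/\varepsilon\}$. The asserted order equals that of $m\log(2/(m\varepsilon))$.

**Step 1.** *The lower bound.* Treat the output as query $N+1$. If $m\ge232$, apply Theorem 3.3(a) with $q=1$, $\eta=1/4$ and $\gamma=116/m$. Success requires

$$\varepsilon\ge\frac\gamma{40}(1-\gamma)^{(N+1)/2}\ge\frac2m\,e^{-116N/m},$$

which is the claim.

If $m<232$, use Lemma 3.5 in the first coordinate and answer $0$ in the others. This gives $\varepsilon\ge4^{-N-2}$. The operators $Fx=x\pm v$, with $\|v\|=1$, show that $N\ge1$. Hence $3N\ge\log_4(1/\varepsilon)$, which suffices.

**Step 2.** *The upper bound.* We use recursive regularization, as in [1]. Put $J=\lceil\log_2m\rceil$, $\kappa_0=\varepsilon$, $D_0=1$, and

$$\kappa_j=2^j/m,\qquad D_j=4^{-j}\varepsilon m\qquad(j\ge1).$$

Start from $F_{-1}=F$, $x^*_{-1}=x^*$ and $v_0=0$. For $j=0,\dots,J$, let $x_j^*$ solve **(VI)** for

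$$F_j=F_{j-1}+\kappa_j(\,\cdot-v_j),$$

and compute $v_{j+1}$ with $\|v_{j+1}-x_j^*\|\le D_{j+1}$.

Each $F_j$ is $6$-Lipschitz and $\kappa_j$-strongly monotone. Monotonicity of $F_{j-1}$ gives $\langle x_j^*-v_j,x_{j-1}^*-x_j^*\rangle\ge0$, so

$$\|x_j^*-v_j\|\le\|x_{j-1}^*-v_j\|\le D_j.$$

By Theorem 5.1, stage $0$ costs $O(m\log(2/(m\varepsilon)))$ evaluations. By Lemma 4.2, stage $j\ge1$ costs $O(m/2^j)$.

Finally, put $v=v_{J+1}$ and $y=P_C(v-F_Jv)$. Then $\|y-v\|\le8D_{J+1}$, and $\|y-v_j\|=O(D_j)$ for all $j$. Since $v-y-F_Jv\in N_C(y)$,

$$\operatorname{res}(y)\le7\|y-v\|+\sum_{j=0}^J\kappa_j\|y-v_j\|=O(\varepsilon).$$

Dividing $\varepsilon$ by an absolute constant completes the proof. □

For contractions we can also identify the constant in the exponent. Let $\rho(d,q)$ be the infimum of the numbers $\rho$ for which the queries of some deterministic method converge to the fixed point $R$-linearly with rate $\rho$, for every $q$-Lipschitz map of $\mathbb R^d$ with fixed point in the unit ball. Picard iteration shows that $\rho(d,q)\le q$.

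**Theorem 5.4.** *Let $q\in(0,1)$ and $k=1-q^2$.*

(a) *If $k\le1/5$ and $dk\ge\theta\ge116$, then $\rho(d,q)\ge q^{\,1+10\exp(-(\theta-110)/4)}$.*

(b) *If $dk\le\theta$ and $k\le e^{-6\theta-18}$, then $\rho(d,q)\le q^{\,1+\exp(-6\theta-18)}$.*

*Consequently, along any sequence of pairs $(d,q)$ with $q\to1$,*

$$\frac{\log\rho(d,q)}{\log q}\to1\quad\Longleftrightarrow\quad d(1-q)\to\infty.$$

*Proof.* For (a), Conditions 3.1 and 3.2 hold with $\eta=\exp(-(\theta-110)/4)$ and $\gamma=\lambda^2k$. Theorem 3.3(a) gives $\rho(d,q)^2\ge1-\gamma$. Since $\lambda^2\le1+5\eta$ and $\gamma\le1/2$,

$$\log\frac{1-k}{1-\gamma}\le\frac{\gamma-k}{1-\gamma}\le10\eta k\le10\eta\log\frac1{1-k}.$$

This proves (a). Part (b) is Theorem 4.6.

If $d(1-q)\to\infty$, then (a) shows that the ratio tends to $1$. Otherwise $dk$ is bounded along a subsequence, and (b) keeps the ratio away from $1$. □

Our last result concerns methods that may also use a random seed. The idea of exposing an invariant random matrix one query at a time is taken from [4].

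**Theorem 5.5.** *There are absolute constants $c,m_0>0$ with the following property. Let $m=\min\{d,Q\}\ge m_0$ and $\varepsilon\le m^{-5}$. Suppose that a randomized method makes at most $N$ evaluations and, for every operator (11) whose zero lies in the unit ball, returns a point within $\varepsilon$ of that zero with probability at least $2/3$. Then*

$$N\ge c\,m\,\frac{\log(1/\varepsilon)}{\log m}.$$

*Proof.* Put $n=\lfloor m/8\rfloor$. We work in $\mathbb C^n\subset\mathbb R^d$ and send the remaining coordinates to zero. Let $q_0^2=1-1/n$ and $q_1^2=1-1/(2n)$, so that $q_1\le(Q-1)/(Q+1)$. Fix a unit vector $f$. For a unitary matrix $U$, put $z_U=(I-q_0U)^{-1}f$. Then $\|z_U\|\le2n$.

**Step 1.** *There are absolute constants $c_1,c_2\in(0,1/2)$ such that, for Haar distributed $U$, any $n_1=\lfloor c_1n\rfloor$ adaptive queries to $U$ all stay at distance greater than $r=c_2/n$ from $z_U$ with probability at least $1/2$.*

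By linearity, we may replace the queries by orthonormal vectors $x_1,x_2,\dots$ whose successive spans contain them. Let $P_j$ project onto the span of the first $j$ of these vectors, and put

$$U_j=UP_j,\qquad R_j=(I-q_0U_j)^{-1},\qquad v_j=(I-P_j)R_jf.$$

Write $x=x_{j+1}$. Given the past, $y=Ux$ is uniform on the unit sphere of $(\operatorname{ran}U_j)^\perp$. Put $w=q_0(I-P_j)R_jy$ and $\beta=x^{\mathsf H}w$, where $\mathsf H$ denotes the conjugate transpose. The decomposition $R_jy=y+q_0U_jR_jy$ is orthogonal, so

$$\|w\|^2=1-\|R_jy\|^2/n<1.$$

The Sherman–Morrison formula gives

$$R_{j+1}=R_j+\frac{q_0R_jy\,x^{\mathsf H}R_j}{1-\beta}.\tag{13}$$

Averaging over the phase of $y$ shows that $R_j$ is a martingale, so $\mathbb ER_j=I$. Moreover,

$$R_j(I-U_jU_j^{\mathsf H})R_j^{\mathsf H}\preceq R_j(I-q_0^2U_jU_j^{\mathsf H})R_j^{\mathsf H}=R_j+R_j^{\mathsf H}-I.$$

Taking traces yields $\mathbb E\|R_jy\|^2\le n/(n-j)\le2$.

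Write $v_j=\|v_j\|v$ with $\|v\|=1$, and put $\delta_j=1-\|w\|^2+|\beta|^2+|v^{\mathsf H}w|^2$. The linear map $y\mapsto w$ has norm at most $1$, so $\mathbb E\delta_j\le6/n$. With $a=x^{\mathsf H}v$, formula (13) gives

$$(1-\beta)v_{j+1}=\|v_j\|\,(v-ax+aw-\beta v).$$

Expand the squared norms, using $\|v-ax\|^2=1-|a|^2$. Whenever $\delta_j$ is below a small absolute constant $c_0$, we obtain

$$\|v_{j+1}\|=\|v_j\|\exp\big(\ell_j+O(\delta_j)\big).$$

Here $\ell_j$ is a real-linear function of $(\beta,v^{\mathsf H}w)$ whose coefficients are bounded and determined by the past. So the $\ell_j$ are martingale differences with $\ell_j^2=O(\delta_j)$.

If $c_1$ is small, the inequalities of Markov and Chebyshev show that $\sum\delta_j\le c_0$ and $|\sum\ell_j|\le1$ with probability at least $1/2$. On this event $\|v_{n_1}\|$ is bounded below by an absolute constant. For any $u$ in the span of the queries,

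$$v_{n_1}=(I-P_{n_1})R_{n_1}(I-q_0U)(z_U-u).$$

Hence $\|v_{n_1}\|\le4n\|z_U-u\|$, which proves the claim.

**Step 2.** *Nesting.* For a real function $h$ with $h(0)=0$, the radial map $[h](x)=h(\|x\|)x/\|x\|$, with $[h](0)=0$, has the same Lipschitz constant as $h$. Let

$$h_1(t)=\min\{t,(6n-t)_+\},\qquad h_2(t)=\big(q_0r-q_1(r-t)\big)_+,$$

and define

$$G_U(x)=\begin{cases}z_U+U[h_2](x-z_U),&\|x-z_U\|\le r,\\ \min\{1,(7-\|x\|/n)_+\}\,f+q_0U[h_1](x),&\text{otherwise.}\end{cases}$$

This map is continuous and piecewise $q_1$-Lipschitz, hence $q_1$-Lipschitz. It vanishes for $\|x\|\ge7n$ and equals $z_U$ for $\|x-z_U\|\le r/(4n)$.

Put $\alpha=r/(28n^2)$. For large $m$ we have $\alpha\ge m^{-4}$. Let $X=\log(1/\varepsilon)/\log m\ge5$ and $J=\lfloor(X-1)/4\rfloor\ge X/10$. Draw independent Haar matrices $U^{(1)},\dots,U^{(J)}$, with corresponding points $z_j$ and maps $G_j$. Define

$$x^{(1)}=x,\qquad x^{(j+1)}=\frac{x^{(j)}-z_j}{\alpha},\qquad Tx=\sum_{j=1}^J\alpha^{j-1}G_j(x^{(j)}).$$

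Each summand is supported where all earlier summands are constant. Thus $T$ is $q_1$-Lipschitz. Its fixed point is $\sum_j\alpha^{j-1}z_j$, which has norm at most $3n$. After rescaling, the method must locate this point within $3n\varepsilon\le\alpha^J$.

**Step 3.** *Counting.* Fix a seed for which the method succeeds with probability at least $2/3$ over the matrices, and treat its output as query $N+1$. Let $t_0=1$. Let $t_j$ be the first time at which a query satisfies $\|x^{(j)}-z_j\|\le r$, or $\infty$ if there is none. These times are nondecreasing, and success implies $t_J\le N+1$.

Condition on $U^{(1)},\dots,U^{(j-1)}$. The answers before time $t_{j-1}$ are then determined. Each later answer before time $t_j$ requires only one query to $U^{(j)}$, at $x^{(j)}$. By Step 1, the conditional probability that $t_j\ge t_{j-1}+n_1$ is at least $1/2$.

Hence, with probability at least $1/2$, this happens for at least $J/2$ indices. That event meets the event of success, so $N\ge n_1J/2$. □

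## 6. Conclusions

We have determined the order of the deterministic evaluation complexity of Lipschitz strongly pseudomonotone variational inequalities for $d\ge2$ and $Q\ge6$, and of Lipschitz monotone ones in every dimension. Tseng's linear rate has optimal order once the dimension is comparable to the condition number. For contractions with $q\to1$, Picard iteration is asymptotically optimal precisely when $d(1-q)\to\infty$.

The bounds count operator evaluations and do not include the cost of computing centroids. The absolute constants have not been optimized. We leave open whether the factor $\log m$ in Theorem 5.5 can be removed.
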